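# On the Optimality of Multiplicative Updates for Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a multiplicative update is the best efficient investment algorithm for a very wide class of objectives. The investor's utility may be any nondecreasing function of the portfolio's returns, concave or not, subject to mild regularity conditions. We apply the update of Helmbold, Schapire, Singer and Warmuth to the concave envelope of the utility, and prove that any improvement on its limiting guarantee is NP-hard. Thus, unless NP = RP, efficient universal portfolios exist only for concave utilities. As an application, we settle those authors' 1998 question about the best semi-constant-rebalanced portfolio. Its wealth can be approximated in polynomial time to within a factor of 2.850… per day, whatever the number of stocks, and every smaller factor is NP-hard. Bounded volatility permits an approximation scheme, whereas a fixed cash commission per trade rules out every nontrivial approximation of the growth rate.

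# 1 Introduction

We determine how closely an efficient investor can approach the best constant-rebalanced portfolio when performance is measured by a general utility function. For logarithmic utility, Helmbold, Schapire, Singer and Warmuth [15] showed that a multiplicative update, using constant time per stock, matches that portfolio asymptotically. We prove that for other utilities the same update achieves everything that can be guaranteed in polynomial time.

A small example shows why even a growth-maximizing investor meets other utilities. Suppose one stock never moves, while a second has price relatives $2,2,\frac12,\frac12$, repeated forever. An even split restored daily multiplies the wealth by $(\frac32)^2(\frac34)^2=\frac{81}{64}$ every four days. Restored every second day, it earns $\frac52\cdot\frac58=\frac{100}{64}$ with half as many trades. So it pays to choose the rebalancing days along with the proportions. The logarithmic wealth is then a maximum over schedules, and it need no longer be concave in the proportions.

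Helmbold et al. called these strategies *semi-constant-rebalanced portfolios* and proposed them as a response to fixed commissions. They suspected that the best one is hard to find, and asked whether a competitive approximation is hard too [15, Section 6]. Concavity is also lost under performance bonuses, return targets and insurance against losses.

Our main result, Theorem 3, treats all such objectives at once. It associates with each utility a curve $\Gamma$, defined from the utility alone. Whenever some portfolio has average utility $c$, the multiplicative update earns at least $\Gamma(c)$ in the limit. For every $c$, guaranteeing more is NP-hard. For instance, an investor insured against daily losses has utility $\max\{\log a,0\}$ for a return $a$, and the least shortfall that an efficient algorithm can guarantee is exactly $1/e$ per day.

The underlying reason is that it is computationally hard to take risk. A market may contain a portfolio with any prescribed distribution of returns, and yet be indistinguishable from a market in which no portfolio often exceeds the mean of that distribution. Consequently, second-order stochastic dominance marks exactly what can be attained efficiently (Corollary 5).

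The hard markets are very volatile, and this is necessary. When the worst daily price relative is at least $r$ times the best, exhaustive search over portfolios of $O(1/r)$ stocks is nearly optimal. Under a standard hypothesis, an exponent of the same order is needed to improve on the multiplicative update at all (Theorem 7).

Section 5 answers the question of Helmbold et al., with matching upper and lower bounds.

# 2 Preliminaries

There are $N\ge 2$ stocks. A *portfolio* is a nonnegative vector $\mathbf w\in\mathbb R^N$ whose entries sum to one. Logarithms are natural, $\log^+=\max\{\log,0\}$, and $\mathbf 1$ is the all-ones vector. Vector inequalities are coordinatewise. Random variables take finitely many values, and are called *rational* if their values and probabilities are rational. Inputs to algorithms are rational numbers written in binary.

### 2.1 On-line portfolio selection with a general utility

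Fix an integer $q\geq1$ and a function $\Phi:(0,\infty)^q\to\mathbb R$. A *market* is a sequence $X^1,\ldots,X^T$ of positive $q\times N$ matrices. Each row is a vector of price relatives, for example over one part of trading period $t$. The investor chooses $\mathbf w^t$ before seeing $X^t$ and receives the payoff $\Phi(X^t\mathbf w^t)$. We write

$$U(\mathbf w)=\frac1T\sum_{t=1}^T\Phi(X^t\mathbf w),\qquad U^\star=\max_{\mathbf w}U(\mathbf w).$$

The *shortfall* of an algorithm is $U^\star$ minus its expected average payoff. The algorithm is *universal* if its worst-case shortfall is asymptotically at most zero. The setting of [8, 15] is $q=1$ and $\Phi=\log$.

A market is *$r$-bounded* if the smallest entry of each row is at least $r$ times the largest.

### 2.2 Concave envelopes

The *concave envelope* of $\Phi$ is

$$\hat\Phi(\mathbf a)=\sup\{\mathrm E\,\Phi(Z):\ \mathrm EZ=\mathbf a\}.$$

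We call $\Phi$ a *utility* if it is nondecreasing and upper semicontinuous, its envelope is finite, and for some $\rho>0$,

$$\hat\Phi(\lambda\mathbf a)\le\hat\Phi(\mathbf a)+\rho\log\lambda\qquad\text{for all }\mathbf a\text{ and all }\lambda\ge1.\tag{1}$$

The conditions on the envelope hold whenever $\Phi$ is bounded, and whenever $\Phi$ itself satisfies (1). The envelope is concave and nondecreasing, and $\hat\Phi\ge\Phi$.

For $c<\sup\Phi$, define

$$\Gamma(c)=\inf\{\mathrm E\,\Phi(Y):\ \mathrm E\,\hat\Phi(Y)\ge c\}.\tag{2}$$

Mixing distributions shows that $\Gamma$ is convex. It is therefore either identically $-\infty$, or finite and continuous.

### 2.3 Semi-constant-rebalanced portfolios

Let $\mathbf x^1,\ldots,\mathbf x^T$ be positive daily price relatives. A *block* $I$ is an interval of days, and $x_i^I=\prod_{t\in I}x_i^t$. A *schedule* $\mathcal P$ is a partition of the days into blocks. The semi-constant-rebalanced portfolio $(\mathbf w,\mathcal P)$ restores the proportions $\mathbf w$ at the start of each block and makes no other trades. If each rebalancing leaves the investor a fraction $\gamma\in(0,1]$ of the wealth, the final wealth is

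$$S(\mathbf w,\mathcal P)=\prod_{I\in\mathcal P}\gamma\,\mathbf w\cdot\mathbf x^I .$$

The case $\gamma=1$ is frictionless. Commissions of a fixed cash amount are treated in Section 5.2.

### 2.4 Label cover

We say that it is *NP-hard to distinguish* two kinds of input if a polynomial-time map sends satisfiable formulas to the first kind and unsatisfiable formulas to the second.

An instance of *label cover* is a bipartite multigraph, regular on each side, with a finite alphabet of labels for each side. Each edge $e$ carries a map $\pi_e$ from left labels to right labels. A labeling of the vertices *satisfies* $e$ if $\pi_e$ sends the label of its left end to that of its right end. The *value* is the largest fraction of edges satisfied by one labeling. We use three known facts, each valid for every fixed $\delta>0$.

**(F1)** It is NP-hard to distinguish value 1 from value at most $\delta$ ([1, 21]; see [12] for regularity).

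**(F2)** Assume the randomized gap exponential time hypothesis (Gap-ETH). This says that, for some $\epsilon>0$, satisfiable 3-CNF formulas on $n$ variables cannot be told apart in time $2^{o(n)}$ from those that are not $(1-\epsilon)$-satisfiable. Then the problem in (F1), on instances with $k$ left vertices, cannot be solved in time $F(k)\cdot(\text{size})^{o(k)}$ for any function $F$ [18, Theorems 1 and 9].

**(F3)** There is a constant $d$ such that, for every $n$, one can construct in time polynomial in $n$ a $d$-regular multigraph on $n$ vertices whose transition matrix has all nontrivial eigenvalues in $[-\delta,\delta]$. (Add loops to the expanders in [11, Section 2] and take a power.)

### 2.5 Related work

Universal portfolios are due to Cover [8]. Our algorithm is that of [15], which builds on Kivinen and Warmuth [16], and Theorem 1 is a direct adaptation of its analysis. Blum and Kalai [5] treated proportional commissions. Kozat and Singer [17] competed on-line with semi-constant-rebalanced portfolios by averaging over proportions and schedules. We know of no earlier determination of the complexity of finding the best one.

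Replacing a utility by its envelope is a standard device in complete markets, where under suitable conditions it loses nothing [6, 22]. With finitely many stocks it does lose something, and hardness was known for particular objectives. Benati and Rizzi [3] proved value-at-risk optimization NP-hard, and Xie and Ahmed [24] proved inapproximability for chance constraints. Second-order dominance constraints, in contrast, are convex [10]. Cheng et al. [7] used sampling to optimize a broad class of nonconcave functions over the simplex when the data are bounded. Our algorithms for bounded volatility use the same idea.

The closest results in form are those of Raghavendra [20] and of Barman, Fawzi and Fermé [2]. The first shows, from the unique games conjecture, that one relaxation is optimal for all constraint satisfaction problems. The second finds the NP-hardness threshold for concave coverage problems, where the difficulty comes from choosing whole sets. Portfolios are divisible, so that difficulty is absent here.

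Like [2], our reduction descends from Feige's [12]. We also borrow the use of many scales from work on unique coverage [9, 14], and composition with an expander from work on fortification [19, 4]. What is new is Lemma 2, which combines these devices to control the distribution of returns of every portfolio.

# 3 A multiplicative update for the envelope

The algorithm has parameters $\alpha\in(0,1/2]$ and $\eta>0$, and starts from the uniform portfolio $\mathbf w^1$. In period $t$ it invests with

$$\tilde{\mathbf w}^t=(1-\alpha)\mathbf w^t+(\alpha/N)\mathbf 1 .$$

After seeing $X^t$, it takes a supergradient $\mathbf d^t$ of $\hat\Phi$ at $X^t\tilde{\mathbf w}^t$, forms $\mathbf g^t=(X^t)^{\top}\mathbf d^t$, and sets

$$w_i^{t+1}=\frac{w_i^t\exp(\eta g_i^t)}{\sum_jw_j^t\exp(\eta g_j^t)} .\tag{3}$$

When $\Phi=\log$, the exponent is $\eta x_i^t/(\tilde{\mathbf w}^t\cdot\mathbf x^t)$, and (3) is essentially the $\widetilde{\mathrm{EG}}(\alpha,\eta)$ update of [15].

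Each period takes $O(qN)$ operations and one supergradient of a fixed function of $q$ variables. In calling the update efficient, we assume that such supergradients can be computed. The lower bounds need no such assumption.

# 4 Analysis

We first bound the payoff of update (3), and then show that the bound cannot be improved by any efficient algorithm.

**Theorem 1** *Let $\Phi$ be a utility and let $T\ge2N^2\log N$. Set $\alpha=(N^2\log N/(8T))^{1/4}$ and $\eta=\frac{\alpha}{\rho N}\sqrt{8\log N/T}$. For every market and every portfolio $\mathbf u$,*

$$\frac1T\sum_t\hat\Phi(X^t\tilde{\mathbf w}^t)\ \ge\ \frac1T\sum_t\hat\Phi(X^t\mathbf u)-4\rho\alpha .$$

*Hence, if $U^\star\ge c$ and $c<\sup\Phi$, the average payoff is at least $\Gamma(c-4\rho\alpha)$, which tends to $\Gamma(c)$ as $T\to\infty$.*

**Proof** Let $\mathbf d$ be a supergradient of $\hat\Phi$ at $\mathbf a$. Monotonicity gives $\mathbf d\ge0$. For $\lambda>1$,

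$$(1-1/\lambda)\,\mathbf d\cdot\mathbf a\le\hat\Phi(\mathbf a)-\hat\Phi(\mathbf a/\lambda)\le\rho\log\lambda ,$$

so $\mathbf d\cdot\mathbf a\le\rho$. Thus $\mathbf g^t\cdot\tilde{\mathbf w}^t\le\rho$, and $0\le g_i^t\le G$ where $G=\rho N/\alpha$.

Let $D$ denote relative entropy. By Hoeffding's lemma,

$$D(\mathbf u\|\mathbf w^{t+1})-D(\mathbf u\|\mathbf w^t)=-\eta\,\mathbf g^t\cdot\mathbf u+\log\sum_iw_i^te^{\eta g_i^t}\le\eta\,\mathbf g^t\cdot(\mathbf w^t-\mathbf u)+\frac{\eta^2G^2}8 .$$

Summing over $t$ gives

$$\sum_t\mathbf g^t\cdot(\mathbf u-\mathbf w^t)\le\frac{\log N}\eta+\frac{\eta TG^2}8=2\rho\alpha T .\tag{4}$$

Put $\tilde{\mathbf u}=(1-\alpha)\mathbf u+(\alpha/N)\mathbf 1$. Concavity gives $\hat\Phi(X^t\tilde{\mathbf u})-\hat\Phi(X^t\tilde{\mathbf w}^t)\le(1-\alpha)\,\mathbf g^t\cdot(\mathbf u-\mathbf w^t)$. Since $\mathbf u\le\tilde{\mathbf u}/(1-\alpha)$, inequality (1) gives $\hat\Phi(X^t\mathbf u)\le\hat\Phi(X^t\tilde{\mathbf u})+2\rho\alpha$. These bounds and (4) prove the first claim.

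For the second, take $\mathbf u$ optimal, use $\hat\Phi\ge\Phi$, and let $Y$ in (2) be $X^t\tilde{\mathbf w}^t$ for a uniformly random $t$. ■

The passage from $\hat\Phi$ back to $\Phi$ looks wasteful, since the algorithm never uses the nonconcave features of the utility. The next lemma will show that no efficient algorithm can use them.

**Lemma 2** *Let $Z$ be a rational random vector in $\mathbb R^q$ with mean $\mathbf a$, and let $\epsilon>0$. There are $\delta>0$ and a polynomial-time map from label cover instances to lists of $q\times N$ matrices with the following properties, where $X$ is drawn uniformly from the list.*

*(a) Every column of $X$ has mean $\mathbf a$. The entries are $O(k)$ in absolute value, where $k\le N$ is the number of left vertices.*

*(b) If the value is 1, there is a portfolio $\mathbf u$ for which $X\mathbf u$ is distributed as $Z$.*

*(c) If the value is at most $\delta$, then for every portfolio $\mathbf w$,*

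$$\Pr\Big[\min_{0\le\theta\le1}\|X\mathbf w-\theta\mathbf a\|_\infty>\epsilon\Big]\le\epsilon .$$

*(d) If $Z\ge0$, every nonzero entry is at least $1/\epsilon$. With probability at least $1-\epsilon$, no column has two nonzero entries.*

**Proof** Let $B$ bound the absolute values of the coordinates of $Z$. Let $M$ be a large integer, and put $\delta=M^{-4M-1}$.

*Making the instance an expander.* Take $1/\delta$ disjoint copies of the instance, so that there are $n=k/\delta$ left vertices. Place the graph of (F3) on them, with transition matrix $P$.

We form a new instance on the same vertices. A new label for a left vertex $\ell$ lists an old label for each of its $d$ neighbors. For each such neighbor $\ell'$ and each old edge $(\ell',v)$, there is a new edge $(\ell,v)$. Its map applies the old map to the label listed for $\ell'$.

The new instance is regular on each side, and value 1 is preserved. The value cannot increase, because against fixed right labels it is optimal to list the best old label of every neighbor.

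From now on we use the new instance. Let $v$ be a uniform right vertex and $e$ a uniform edge at $v$. Its left end $\ell(e)$ is uniform. For any function $h$ on the left vertices, $\mathrm E[h(\ell(e))\mid v]$ is the average of $Ph$ over the old neighbors of $v$. Hence

$$\mathrm{Var}\big(\mathrm E[h(\ell(e))\mid v]\big)\le\mathrm{Var}(Ph)\le\delta\,\mathrm Eh^2 .\tag{5}$$

*The random matrix.* There is one stock $(\ell,\sigma)$ for each left vertex $\ell$ and left label $\sigma$. Draw the following independently:

- a scale $m$, uniform in $\{M^2,M^4,\ldots,M^{2M}\}$;
- a uniform right vertex $v$;
- a function $f$ from right labels to $\mathbb R^q$, whose values are pairwise independent copies of $Z$.

For each row $j$ separately, draw independent uniform edges $e_1,\ldots,e_m$ at $v$, and set

$$X_{j,(\ell,\sigma)}=\frac nm\sum_{i:\ \ell(e_i)=\ell}f_j\big(\pi_{e_i}(\sigma)\big).$$

This distribution is uniform on a list of polynomial length. To see this, always draw $M^{2M}$ edges per row and use the first $m$. To generate $f$, write $Z$ as a function of a uniform element of $\mathbb Z_Q$ for a constant $Q$. Encode the right labels as 0–1 vectors of logarithmic length, and apply a uniformly random affine form modulo $Q$.

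*Parts (a), (b) and (d).* Each $\ell(e_i)$ is uniform and $f$ is independent of the edges, so every column has mean $\mathbf a$. The entries are at most $Bn$ in absolute value. This proves (a).

Given a labeling that satisfies every edge, let $\mathbf u$ put weight $1/n$ on each left vertex paired with its label. Then $X\mathbf u=f(\tau)$, where $\tau$ is the label of $v$. This proves (b).

The first claim of (d) holds for large $M$ because $n/m\ge M$. Apply (5) to the indicator of each left vertex and sum. This shows that two independent edges at $v$ share their left end with probability at most $1/n+\delta\le2\delta$. So all $qm$ left ends are distinct, except with probability at most $q^2M^{4M}\delta=q^2/M$. This proves (d).

*Part (c).* Fix $\mathbf w$. Let $h(\ell)=n\sum_\sigma w_{(\ell,\sigma)}$, so that $\mathrm Eh=1$. Write $w_{(\ell,\sigma)}=h(\ell)p_\ell(\sigma)/n$, where $p_\ell$ is a distribution on labels. Then

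$$(X\mathbf w)_j=\frac1m\sum_{i=1}^mh(\ell(e_i))\sum_\sigma p_{\ell(e_i)}(\sigma)\,f_j\big(\pi_{e_i}(\sigma)\big),\tag{6}$$

and each inner sum is at most $B$ in absolute value. Call $\ell$ *light* if $h(\ell)\le m/M$, *heavy* if $h(\ell)>mM$, and *medium* otherwise.

At most a fraction $1/(mM)$ of the vertices are heavy. So a heavy vertex appears in (6) with probability at most $1/M$.

Each vertex is medium for at most one of the $M$ scales. So the medium terms of (6) have total expected absolute value at most $B/M$.

Let $W$ be the contribution of the light terms, and condition on $m$. Let $h_0$ equal $h$ on the light vertices and zero elsewhere. Then $\theta=\mathrm Eh_0$ lies in $[0,1]$ and does not depend on $j$, and $\mathrm Eh_0^2\le m/M$. For each right label $\tau$, define

$$\nu_v(\tau)=\mathrm E\big[h_0(\ell(e))\,p_{\ell(e)}(\pi_e^{-1}(\tau))\mid v\big],\qquad\bar h(v)=\sum_\tau\nu_v(\tau)=\mathrm E[h_0(\ell(e))\mid v].$$

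Label each $v$ by a maximizer of $\nu_v$, and each $\ell$ by a draw from $p_\ell$. This satisfies at most a fraction $\delta$ of the edges. Since $h_0\le m$, it follows that $\mathrm E\max_\tau\nu_v(\tau)\le m\delta$. Since also $\bar h\le m$,

$$\mathrm E\sum_\tau\nu_v(\tau)^2\le m^2\delta\le1/M .\tag{7}$$

We now split the variance of $W$ among the edges, the function $f$ and the vertex $v$.

1. Given $v$ and $f$, the variable $W$ is an average of $m$ independent terms with mean $\sum_\tau\nu_v(\tau)f_j(\tau)$. Its expected conditional variance is at most $B^2\,\mathrm Eh_0^2/m\le B^2/M$.
2. Given $v$, the sum $\sum_\tau\nu_v(\tau)f_j(\tau)$ has mean $\bar h(v)a_j$. By pairwise independence and (7), its expected conditional variance is at most $B^2/M$.
3. The variable $\bar h(v)a_j$ has mean $\theta a_j$. By (5), its variance is at most $B^2\delta m\le B^2/M$.

Therefore $\mathrm E(W-\theta a_j)^2\le3B^2/M$. Apply Markov's inequality to the medium terms and Chebyshev's inequality to the light terms, each at level $\epsilon/2$, and take a union bound over the rows. The probability in (c) is at most

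$$\frac qM\Big(1+\frac{2B}\epsilon+\frac{12B^2}{\epsilon^2}\Big),$$

which is below $\epsilon$ for large $M$. ■

We can now prove the main theorem.

**Theorem 3** *Let $\Phi$ be a utility, let $c<\sup\Phi$, and let $s>\Gamma(c)$.*

*(a) It is NP-hard to distinguish markets with $U^\star\ge c$ from markets with $U^\star\le s$.*

*(b) Let $p$ be a polynomial. Unless NP = RP, no randomized polynomial-time on-line algorithm has expected average payoff at least $s$ on every market with $U^\star\ge c$ and $T\ge p(N)$.*

**Proof** Choose $Y$ with $\mathrm E\hat\Phi(Y)\ge c$ and $\mathrm E\Phi(Y)<s$. Moving a little probability to a point where $\Phi>c$ makes the first inequality strict. By the definition of the envelope, there is then a $Z$ with $\mathrm E[Z\mid Y]=Y$ and $\mathrm E\Phi(Z)>c$.

Round the values of $Z$ slightly upward to rationals, and perturb all probabilities to rationals. List the conditional distributions of $Z$ given $Y$, with repetitions proportional to their probabilities. We obtain rational random vectors $Z^1,\ldots,Z^J$ with means $\mathbf a^1,\ldots,\mathbf a^J$, and a number $s'$, such that

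$$\frac1J\sum_l\mathrm E\,\Phi(Z^l)>c,\qquad\frac1J\sum_l\Phi(\mathbf a^l)<s'<s .\tag{8}$$

The first inequality survives the rounding by monotonicity, and the second by upper semicontinuity.

Apply Lemma 2, with a small rational $\epsilon<1$, to the vector formed by stacking independent copies of $Z^1,\ldots,Z^J$. Cut each matrix into $J$ matrices with $q$ rows, and put the $l$th piece in *group* $l$. Add $\epsilon$ to every entry. The market is the list of all these matrices.

If the label cover value is 1, then Lemma 2(b) and (8) give a portfolio $\mathbf u$ with $U(\mathbf u)>c$.

Call $\mathbf w$ *flat* if, in each group $l$, the inequality $X\mathbf w\le\mathbf a^l+2\epsilon\mathbf 1$ fails for at most a fraction $\epsilon$ of the matrices. If the value is at most $\delta$, every portfolio is flat by Lemma 2(c).

Let $\mathbf w$ be flat, and let $b\le\epsilon$ be the fraction of failures in group $l$. By Lemma 2(a), the mean of $X\mathbf w$ over the group is at most $\mathbf a^l+\mathbf 1$. If $b>0$, its mean over the failures is therefore at most $(\mathbf a^l+\mathbf 1)/b$. By Jensen's inequality and (1), the average payoff in the group is at most

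$$(1-b)\,\Phi(\mathbf a^l+2\epsilon\mathbf 1)+b\,\hat\Phi(\mathbf a^l+\mathbf 1)+\rho\,b\log(1/b).$$

As $\epsilon\to0$, this tends to $\Phi(\mathbf a^l)$, uniformly in $b\in[0,\epsilon]$. So for a small fixed $\epsilon$, every flat portfolio has $U(\mathbf w)\le s'$. With (F1), this proves (a).

For (b), suppose that such an algorithm exists. Feed it $T\ge p(N)$ independent draws from the list, and accept if it ever uses a portfolio that is not flat. Flatness can be checked in polynomial time, and instances of value at most $\delta$ are never accepted.

Suppose the value is 1. The payoffs of $\mathbf u$ on the draws are independent, with a fixed distribution whose mean exceeds $c$. Their average is thus at least $c$ with probability $1-O(1/T)$. All payoffs are at least $\Phi(\epsilon\mathbf 1)$. So once $T$ exceeds a constant, the algorithm's expected average payoff is at least $(s+s')/2$.

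Each portfolio is chosen before the corresponding draw. The same expectation therefore equals $\mathrm E\frac1T\sum_tU(\mathbf w^t)$, where $U$ refers to the list. We have $U\le s'$ on flat portfolios, and $U\le\max_l\hat\Phi(\mathbf a^l+\mathbf 1)$ on all portfolios by Jensen's inequality. Hence the acceptance probability is at least a positive constant, and NP = RP. ■

**Corollary 4** *Assume NP ≠ RP. The infimum of the shortfalls that polynomial-time on-line algorithms can guarantee at horizons polynomial in $N$ is*

$$\Delta=\sup_{\mathbf a}\big(\hat\Phi(\mathbf a)-\Phi(\mathbf a)\big),$$

*and update (3) approaches it. In particular, universality at polynomial horizons is efficiently achievable if and only if $\Phi$ is concave.*

**Proof** Theorem 1 bounds the shortfall by $\Delta+4\rho\alpha$. Conversely, $\Gamma(c)\le\Phi(\mathbf a)$ whenever $c<\hat\Phi(\mathbf a)$. Apply Theorem 3(b). ■

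The lemma also applies to preferences that are not expected utilities. Recall that $Y$ *dominates $Z$ in the second order* if $\mathrm E\min\{Y,y\}\ge\mathrm E\min\{Z,y\}$ for all $y$. In the next statement $q=1$, zero price relatives are allowed, and $R_{\mathbf w}$ is the return of $\mathbf w$ on a uniformly random day.

**Corollary 5** *Let $Y,Z\ge0$ be rational random variables. Consider distinguishing markets in which some $R_{\mathbf w}$ is distributed as $Z$ from markets in which*

$$\Pr[R_{\mathbf w}>y+\epsilon]\le\Pr[Y>y]+\epsilon\qquad\text{for all }\mathbf w\text{ and }y.$$

*If $Y$ dominates $Z$ in the second order, this is NP-hard for every $\epsilon>0$. Otherwise it can be done in polynomial time for all sufficiently small $\epsilon$.*

**Proof** By Strassen's theorem [23, Theorem 4.A.5], dominance gives a coupling with $\mathrm E[Z\mid Y]\le Y$. The coupling solves a rational linear system, so it can be taken rational. Stack the conditional distributions and cut the matrices as in Theorem 3, without adding $\epsilon$ to the entries. Parts (b) and (c) of Lemma 2 give the two cases.

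If dominance fails, then $\mathrm E\min\{Z,y\}>\mathrm E\min\{Y,y\}$ for some rational $y>0$. In a market of the second kind, integration gives $\mathrm E\min\{R_{\mathbf w},y\}\le\mathrm E\min\{Y,y\}+\epsilon(1+y)$. Maximizing the left side is a linear program, and for small $\epsilon$ its value separates the cases. ■

For data of either sign, as in the regression setting of [16], monotonicity is not needed.

**Corollary 6** *Theorem 3(a) holds for every continuous $\Phi:\mathbb R^q\to\mathbb R$ that lies below some affine function, when the matrices are real and $\hat\Phi$ and $\Gamma$ are defined over $\mathbb R^q$.*

**Proof** Obtain (8) by continuity. Apply Lemma 2 to the stacked vectors $Z^l-\mathbf a^l$, and add $\mathbf a^l$ to every column in group $l$. The case of value 1 is unchanged.

If the value is at most $\delta$, then in group $l$ the vector $X\mathbf w$ has mean $\mathbf a^l$, and is within $\epsilon$ of $\mathbf a^l$ with probability at least $1-\epsilon$. For an affine $A\ge\Phi$,

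$$\mathrm E\,\Phi(X\mathbf w)\le A(\mathbf a^l)+(1-\epsilon)\max_{\|\mathbf b-\mathbf a^l\|_\infty\le\epsilon}(\Phi-A)(\mathbf b),$$

which tends to $\Phi(\mathbf a^l)$ as $\epsilon\to0$. ■

If this $\Phi$ is Lipschitz, so is its envelope. The inequality in (4) then shows that update (3), with $\alpha=0$ and $\eta$ tuned to the size of the entries, again approaches $\Gamma$.

We close the section with bounded volatility. Call a portfolio *$m$-uniform* if its entries are multiples of $1/m$. There are at most $N^m$ such portfolios.

**Theorem 7** *Let $\Phi$ be a utility, and consider $r$-bounded markets.*

*(a) If $\Phi$ itself satisfies (1), then for each fixed $\epsilon>0$, some $m$-uniform portfolio with $m=O(1/r)$ has $U(\mathbf w)\ge U^\star-\epsilon$.*

*(b) Assume Gap-ETH, and let $\Gamma(c)<s<c<\sup\Phi$. No algorithm distinguishes $U^\star\ge c$ from $U^\star\le s$ in time $F(1/r)\cdot(\text{size})^{o(1/r)}$, for any function $F$.*

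**Proof** Let $\hat{\mathbf u}$ be the empirical distribution of $m\ge1/r$ independent draws from a portfolio $\mathbf u$. We claim that for $\mathbf x\in[r,1]^N$,

$$\mathrm E\log^+\frac{\mathbf u\cdot\mathbf x}{\hat{\mathbf u}\cdot\mathbf x}\le\frac6{\sqrt{mr}} .\tag{9}$$

Put $a=\mathbf u\cdot\mathbf x$ and $\hat a=\hat{\mathbf u}\cdot\mathbf x$, so that $\mathrm{Var}(\hat a)\le a/m$. When $\hat a\ge a/2$, the logarithm is at most $2|\hat a-a|/a$, whose mean is at most $2/\sqrt{ma}$. The remaining event has probability at most $4/(ma)$, and on it the logarithm is at most $\log(a/r)\le a/r$. The total is at most $2/\sqrt{mr}+4/(mr)$, proving (9).

For (a), take $\mathbf u$ optimal and apply (9) to each row after scaling it. Monotonicity and (1) give $\mathrm E\,U(\hat{\mathbf u})\ge U^\star-6\rho q/\sqrt{mr}$.

For (b), the entries of the market in Theorem 3 lie between a positive constant and $O(k)$, so it is $r$-bounded with $1/r=O(k)$. Its size is a fixed polynomial in the size of the instance. Apply (F2). ■

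# 5 The best semi-constant-rebalanced portfolio

We return to the question of Helmbold et al. Fix rational $\gamma,\beta\in(0,1]$. Call a schedule *allowed* if it has at most $\beta T$ blocks, where $\beta T\ge1$. The choice $\beta=1$ imposes no restriction. Let $S^\star$ be the largest wealth $S(\mathbf w,\mathcal P)$ over all portfolios and allowed schedules.

For a given $\mathbf w$, the best allowed schedule is found by dynamic programming over pairs (day, number of blocks used). The difficulty is in choosing the portfolio and the schedule together. Define

$$K(p)=2p\log\frac1p+(1-p)\log\frac1{1-p},\qquad\kappa(\beta)=\max_{0\le p\le\beta}K(p).$$

The function $K$ is largest when $1-p=ep^2$. This gives $\kappa(1)=1.047\ldots$ and $e^{\kappa(1)}=2.850\ldots$.

**Theorem 8** *(a) A portfolio and an allowed schedule with $\log S(\mathbf w,\mathcal P)\ge\log S^\star-\kappa(\beta)T-1$ can be found in polynomial time.*

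*(b) For every $\epsilon>0$, it is NP-hard to distinguish $\log S^\star\ge(\kappa(\beta)-\epsilon)T$ from $\log S^\star\le\epsilon T$.*

**Proof of (a)** Let $\mathcal Z$ be the convex hull of the indicator vectors of the allowed schedules, with one coordinate per block. It is a projection of the polytope of unit flows in the dynamic program, so it has a description of polynomial size. For $\mathbf z\in\mathcal Z$, let

$$F(\mathbf w,\mathbf z)=\sum_Iz_I\log\frac{\gamma\,\mathbf w\cdot\mathbf x^I}{z_I}.$$

The function $(a,z)\mapsto z\log(a/z)$ is jointly concave, and hence so is $F$. When $\mathbf z$ indicates a schedule, $F$ is the logarithmic wealth. The ellipsoid method [13] therefore finds $(\mathbf w,\mathbf z)$ with $F(\mathbf w,\mathbf z)\ge\log S^\star-1$.

Let $\mathcal P$ be the best allowed schedule for this $\mathbf w$. Since $\mathbf z$ is an average of allowed schedules,

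$$\log S(\mathbf w,\mathcal P)\ge\sum_Iz_I\log(\gamma\,\mathbf w\cdot\mathbf x^I)=F(\mathbf w,\mathbf z)-\sum_Iz_I\log\frac1{z_I}.\tag{10}$$

We have $\sum_I|I|z_I=T$, and $\sum_Iz_I=pT$ for some $p\le\beta$. Put $y_I=p^2(1-p)^{|I|-1}$. There are at most $T$ blocks of each length, so $\sum_Iy_I\le pT$. Thus $\sum_Iz_I\log(y_I/z_I)\le\sum_I(y_I-z_I)\le0$, and

$$\sum_Iz_I\log\frac1{z_I}\le\sum_Iz_I\log\frac1{y_I}=K(p)\,T\le\kappa(\beta)\,T .$$

**Proof of (b)** Choose a rational $p\in(0,\beta)$ with $K(p)>\kappa(\beta)-\epsilon/2$. Then choose a large integer $L$, and finally a much larger integer $R$. Below, $o(1)$ refers to $R\to\infty$ with $L$ fixed.

Form a random schedule $\mathcal Q$ of $L$ days by cutting at each of the $L-1$ boundaries independently with probability $p$. Let $z_I=\Pr[I\in\mathcal Q]$. A schedule with $j$ cuts has $\prod_{I\in\mathcal Q}z_I=p^{2j}(1-p)^{L-1-j}$, so

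$$\mathrm E\sum_{I\in\mathcal Q}\log\frac1{z_I}=(L-1)K(p).\tag{11}$$

Define $Z$, with $q=L(L+1)/2$ coordinates, by $Z_I=1/(\gamma z_I)$ if $I\in\mathcal Q$ and $Z_I=0$ otherwise. Every coordinate has mean $1/\gamma$. Apply Lemma 2 with accuracy $1/R^2$. Delete the matrices in which some column has two nonzero entries. By Lemma 2(d), these are at most a fraction $1/R^2$ of the list.

*The market.* For the moment we allow zero price relatives. Each remaining matrix $X$ becomes a *window* of $L$ ordinary days, followed by one separating day. We add an extra stock with price relative 1 on separating days and 0 on ordinary days. The original stocks have price relative 0 on separating days. A schedule with positive wealth must therefore make each separating day a block by itself.

A stock whose column is zero has price relative 0 throughout the window. Otherwise its column has a single entry $y\ge R^2$, in some row $I$, and we give it price relative 0 outside $I$. If $I$ is one day, its price relative on that day is $y$. If $I$ is longer, its price relatives are $R$ on the first day, $y/R$ on the last, and 1 in between.

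Such a stock returns $y$ over $I$, and at most $y/R$ over any other block of the window. So for a portfolio $\mathbf w$ of the original stocks and any block $I$ of the window,

$$(X\mathbf w)_I\le\mathbf w\cdot\mathbf x^I\le(1+q/R)\,\|X\mathbf w\|_\infty .\tag{12}$$

*Value 1.* Put weight $1/L$ on the extra stock, and divide the rest according to the portfolio $\mathbf u$ of Lemma 2(b). In each window, $X\mathbf u$ is a value of $Z$. It determines a schedule $\mathcal Q$, which we use. By (11) and (12), the average logarithmic gain over a window and its separating day is at least

$$(L-1)K(p)+L\log(1-1/L)+\log(\gamma/L)-o(1).$$

The average number of blocks is $2+(L-1)p+o(1)$. For large $L$ and $R$, the gain exceeds $(\kappa(\beta)-\epsilon)(L+1)$ and the number of blocks is below $\beta(L+1)$, as required.

*Value at most $\delta$.* Take any portfolio and schedule. The weights on the original stocks are bounded above by some portfolio $\mathbf w$ of those stocks. A window has at most $L$ blocks, and a separating day returns at most 1. By (12), their logarithmic gain is at most

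$$L\log(1+q/R)+L\log^+\big(\gamma\|X\mathbf w\|_\infty\big).$$

We average the last logarithm over the full list. By Lemma 2(c), it is at most $1/R^2$ outside a fraction $b\le1/R^2$ of the list. By Lemma 2(a), $\gamma\|X\mathbf w\|_1$ has mean $q$. Jensen's inequality then bounds the contribution of the exceptional matrices by $b\log(1+q/b)$. The average is thus $o(1)$, and the deletions increase it by a factor of at most $1/(1-R^{-2})$. Hence $S^\star\le e^{\epsilon T/2}$ for large $R$.

*Removing the zeros.* Let $H\ge1$ be the largest price relative, and replace each zero by $H^{-T}$. Any wealth is $\gamma^{|\mathcal P|}$ times an average of products of $T$ price relatives. So it does not decrease, and it increases by at most 1. Since $T>L$ is large, $e^{\epsilon T/2}+1\le e^{\epsilon T}$. ■

### 5.1 Bounded volatility

Suppose now that the daily price relatives are $r$-bounded, as in Theorem 1 of [15]. Sampling alone does not suffice, because returns over long blocks can still differ enormously. However, long blocks are exactly those on which the relaxation above loses little.

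**Theorem 9** *Fix $r,\epsilon>0$. In $r$-bounded markets, a portfolio and an allowed schedule with $\log S(\mathbf w,\mathcal P)\ge\log S^\star-\epsilon T$ can be found in polynomial time.*

**Proof** Scale each day's price relatives into $[r,1]$. Fix an integer $L\ge3$, and call a block *short* if it has at most $L$ days and *long* otherwise. Let $m=\lceil L^2r^{-L}\rceil$. For each $m$-uniform $\hat{\mathbf u}$, maximize to within $T/L$ the concave function

$$\sum_{I\text{ short}}z_I\log(\gamma\,\hat{\mathbf u}\cdot\mathbf x^I)+\sum_{I\text{ long}}z_I\log\frac{\gamma\,\mathbf w\cdot\mathbf x^I}{z_I}$$

over portfolios $\mathbf w$ and $\mathbf z\in\mathcal Z$. Form the portfolio $(1-1/L)\hat{\mathbf u}+\mathbf w/L$ and compute its best allowed schedule. Output the best pair found.

Let $(\mathbf u,\mathcal P^\star)$ be optimal. Apply (9), with $r^L$ in place of $r$, to the short blocks of $\mathcal P^\star$. This shows that for some $\hat{\mathbf u}$, the maximum above is at least $\log S^\star-6T/L$.

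Next, use $z\log(1/z)\le z\log(1/y)+y$ with $y=|I|^{-2}$. Together with $\sum_I|I|z_I=T$, it gives

$$\sum_{I\text{ long}}z_I\log\frac1{z_I}\le\frac{2T\log L}L+\frac TL .$$

Mixing the two portfolios costs at most $2/L$ on a short block and $\log L$ on a long one. The $z_I$ sum to at most $T$ over the short blocks, and to at most $T/L$ over the long ones. Arguing as in (10), the total loss is at most $(10+3\log L)T/L$. This is below $\epsilon T$ for large $L$. ■

### 5.2 Fixed cash commissions

Finally, we consider the commission model that led Helmbold et al. to their question. The investor starts with wealth 1, already invested according to $\mathbf w$. At each rebalancing, a fixed amount $c_0>0$ is deducted for every stock bought or sold. An investor who cannot pay cannot trade.

If all price relatives lie in $[1/\lambda,\lambda]$, then holding any one stock yields at least $\lambda^{-T}$, and no strategy yields more than $\lambda^T$. The next theorem shows that efficient algorithms cannot narrow this range of growth rates, however small the volatility.

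**Theorem 10** *Fix rational $\lambda>1$, $c_0>0$ and $\epsilon\in(0,1)$, and consider markets with price relatives in $[1/\lambda,\lambda]$. It is NP-hard to distinguish those in which some semi-constant-rebalanced portfolio ends with wealth at least $\lambda^{(1-\epsilon)T}$ from those in which every one ends with at most $\lambda^{-(1-\epsilon)T}$.*

**Proof** Start from the market of Theorem 8(b) with $\gamma=\beta=1$ and accuracy $0.02$. Say that it has $T_0$ days. The bounds on the frictionless optimum in the two cases differ by a factor of at least $e^{T_0}$. By repeating the list of matrices, we may assume that $T_0$ is large and at least $N$.

*Slowing the market down.* Divide all price relatives by the largest one. They then lie in $[\lambda^{-D},1]$ for an integer $D$ polynomial in $T_0$. Replace each day by $D$ days whose price relatives are the $D$th roots.

This does not change the frictionless optimum. Indeed, let log prices move linearly within each old day, and permit rebalancing at real times. Fix $\mathbf w$ and the number of rebalancings within each old day. The logarithmic wealth is a sum of logarithms of sums of exponentials of affine functions of the rebalancing times, so it is convex in those times. Their domain is a product of order simplices, and the maximum is attained at a vertex. There, every rebalancing occurs at an endpoint of an old day.

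Round the roots to rationals in $[1/\lambda,1]$, finely enough that no wealth changes by more than a factor of 2. We obtain a *middle phase* of $DT_0$ days and a computable number $A\le1$. The frictionless optimum of this phase is at least $A$ in the satisfiable case, and at most $A2^{-T_0}$ otherwise.

*The first phase.* Replace every stock by $G=\lceil4/\epsilon\rceil$ copies, identical so far. Prepend days on which every stock has price relative $\lambda$, until the wealth $W$ satisfies $2^{T_0/2}\le WA<\lambda2^{T_0/2}$.

Price relatives in the middle phase are at most 1. A commission paid there thus reduces the wealth at the end of that phase by at most its amount. In the satisfiable case, divide the optimal weights evenly among the copies. The middle phase then ends with wealth at least

$$2^{T_0/2}-c_0GNDT_0\ \ge\ \max\{1,\,2c_0GN\}.$$

In the unsatisfiable case, every strategy ends that phase with at most $\lambda2^{-T_0/2}$.

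*The last phase.* Choose a constant $L$ with $\lambda^{\epsilon L/2}\ge2G$. Append cycles, each made of $G$ stretches of $L$ days. In stretch $g$, the $g$th copy of every stock has price relative $\lambda$, and all other copies have $1/\lambda$. Use enough cycles that they make up at least a fraction $1-\epsilon/2$ of all days.

In the satisfiable case, rebalance before each stretch. Commissions take at most half the wealth, so the stretch multiplies it by at least $\lambda^L/(2G)\ge\lambda^{(1-\epsilon/2)L}$. The wealth stays above $2c_0GN$ at the start of each stretch, and ends at no less than $\lambda^{(1-\epsilon/2)^2T}\ge\lambda^{(1-\epsilon)T}$.

In the unsatisfiable case, no stock ever exceeds $\lambda^L$ times its price at the start of the last phase. For large $T_0$ we have $\lambda^{L+1}2^{-T_0/2}<\min\{1,c_0\}$, so the investor can never trade again. Each cycle multiplies every price by $\lambda^{-(G-2)L}$. The final wealth is at most $\lambda^{-(1-2/G)(1-\epsilon/2)T}\le\lambda^{-(1-\epsilon)T}$. ■

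The middle phase alone shows that the exact frictionless problem remains NP-hard under bounded volatility. So the approximation in Theorem 9 cannot be replaced by exact optimization unless P = NP.

# 6 Discussion and future research

The multiplicative update was introduced as a fast alternative to Cover's algorithm, at the price of a weaker bound. At the level of limiting average payoff, its speed costs nothing: for every utility considered here, no polynomial-time method has a better guarantee, even with the whole market known in advance. We have not tried to optimize the rate of convergence in Theorem 1.

Our lower bounds concern the worst case, and the markets that establish them do not resemble historical data. It would be useful to know which statistical assumptions let an efficient investor beat the envelope. The running time in Theorem 9 also has an exponent that grows very quickly as $\epsilon$ shrinks, and we do not know the best dependence.

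Lemma 2 relies on the investor's budget, which prevents a portfolio from being concentrated at many scales at once. This is a property of the simplex. For other comparison classes, such as the Euclidean ball associated with additive updates, our argument does not identify the optimal efficient algorithm.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

[2] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. In *STACS*, 2021. arXiv:2010.00970.

[3] S. Benati and R. Rizzi. A mixed integer linear programming formulation of the optimal mean/value-at-risk portfolio problem. *European Journal of Operational Research*, 176(1), 2007.

[4] A. Bhangale, R. Saptharishi, G. Varma, and R. Venkat. On fortification of projection games. In *APPROX/RANDOM*, 2015.

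[5] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35(3), 1999.

[6] J. N. Carpenter. Does option compensation increase managerial risk appetite? *Journal of Finance*, 55(5), 2000.

[7] Y. Cheng, H. Y. Cheung, S. Dughmi, E. Emamjomeh-Zadeh, L. Han, and S.-H. Teng. Mixture selection, mechanism design, and signaling. In *FOCS*, 2015. arXiv:1508.03679.

[8] T. M. Cover. Universal portfolios. *Mathematical Finance*, 1(1):1–29, 1991.

[9] E. D. Demaine, U. Feige, M. Hajiaghayi, and M. R. Salavatipour. Combination can be hard: approximability of the unique coverage problem. *SIAM Journal on Computing*, 38(4), 2008.

[10] D. Dentcheva and A. Ruszczyński. Optimization with stochastic dominance constraints. *SIAM Journal on Optimization*, 14(2), 2003.

[11] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[12] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

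[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[14] V. Guruswami and E. Lee. Nearly optimal NP-hardness of unique coverage. *SIAM Journal on Computing*, 46(3), 2017.

[15] D. P. Helmbold, R. E. Schapire, Y. Singer, and M. K. Warmuth. On-line portfolio selection using multiplicative updates. *Mathematical Finance*, 8(4):325–347, 1998.

[16] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1), 1997.

[17] S. S. Kozat and A. C. Singer. Universal semiconstant rebalanced portfolios. *Mathematical Finance*, 21(2), 2011.

[18] P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem). In *SODA*, 2020. arXiv:1910.11850.

[19] D. Moshkovitz. Parallel repetition from fortification. In *FOCS*, 2014.

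[20] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

[21] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

[22] C. Reichlin. Utility maximization with a given pricing measure when the utility is not necessarily concave. *Mathematics and Financial Economics*, 7(4), 2013.

[23] M. Shaked and J. G. Shanthikumar. *Stochastic Orders.* Springer, 2007.

[24] W. Xie and S. Ahmed. Bicriteria approximation of chance-constrained covering problems. *Operations Research*, 68(2), 2020.
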